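# Linear convergence of an extrapolated viscosity Tseng type method for semialgebraic monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable inclusion $0\in Ax+Bx$ in a Hilbert space, where $A$ is monotone and Lipschitz and $B$ is maximal monotone, and we seek the solution $p$ selected by a contraction $f$. We run the viscosity Tseng iteration with slowly varying parameters and extrapolate its iterates. This gives a parameter-free method that converges strongly to $p$. The convergence is R-linear whenever the space is finite-dimensional and $A,B,f$ are semialgebraic. It is also R-linear, in any dimension, when the data are single-valued and analytic near $p$ and $(A+B)'(p)$ is Fredholm. No error bound, strong monotonicity or uniqueness of the solution is assumed. In particular, the method converges linearly on every semidefinite program that has a KKT point. The linear factor depends on the problem, and the one obtained here is extremely close to one.

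*Mathematics Subject Classification.* 47H05, 47J25, 65B05, 14P10, 90C22.

*Key words and phrases.* Monotone inclusion problem, Tseng method, viscosity method, extrapolation, linear convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and Lipschitz, and $B:H\to2^H$ is maximal monotone. We study the problem

$$0\in Ax+Bx,\tag{1.1}$$

whose solution set $\Omega$ is assumed to be nonempty. In 2000, Tseng [27] obtained weak convergence to a point of $\Omega$ by iterating the mapping

$$T_\lambda x=w-\lambda(Aw-Ax),\qquad w=J^B_\lambda(x-\lambda Ax),\tag{1.2}$$

where $J_\lambda^B=(I+\lambda B)^{-1}$ and $\lambda>0$ is a suitable step size.

Moudafi's viscosity method [20] uses a contraction $f$ to force strong convergence to the unique point $p$ with $p=P_\Omega f(p)$. Gibali and Thong [12] combined it with (1.2), and Kaewyong and Sitthithakerngkiet [15] added inertia. In 2024, Petrot, Khonchaliew and Suwannaprapa [23] studied

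$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_nT_{\lambda_n}\big(x_n+\mu_n(x_n-x_{n-1})\big),\tag{1.3}$$

with $\alpha_n+\beta_n+\delta_n=1$ and self-adaptive step sizes. They proved that $x_n\to p$ under suitable control conditions. The purpose of the additional parameters is speed, but their theorem gives no rate.

Linear rates for splitting methods are usually derived from a Lipschitz error bound [26]. A condition of this kind is even necessary for a broad class of fixed point iterations [18]. Semialgebraic problems in general satisfy only Hölder error bounds, which give sublinear rates [6]. For Halpern iterations under a Hölder bound of exponent $\gamma$, Barros et al. [2] recently proved $\|x_n-p\|=O(\alpha_n^{\gamma/(4-2\gamma)})$. Recent linear rates for first-order methods in semidefinite programming use conditions such as strict complementarity [9, 14].

Some fast methods do not need such regularity. Davis, Drusvyatskiy and Jiang [8] showed that an adaptive gradient method locally reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps for smooth functions with fourth-order growth at the minimizer. Cutting-plane methods have polylogarithmic complexity in finite dimensions [22, 25], but they maintain an ellipsoid or a polytope.

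Our starting point is Table 1 of [23]. In Case 4 of that table, the error in the first coordinate multiplied by $n+10$ lies between $0.79$ and $0.82$ for all seven initial points, although $n$ ranges from $896$ to $3504$. The error decays slowly but very regularly. This suggests cancelling it by combining several iterates.

In this paper we show that the cancellation can be carried out to all orders at once. For semialgebraic data in $\mathbb R^d$, and for analytic Fredholm data in $H$, a linear combination of the iterates of one viscosity Tseng run of length $O(m)$ lies within $2^{-m}$ of $p$ (Theorem 3.1). The implied constant depends on the problem. The run stores a fixed number of vectors, and its coefficients depend on the problem only through one integer. Theorem 3.2 removes the need to know this integer. To our knowledge, no splitting method was previously known to converge linearly on all semialgebraic problems (1.1), even to an unspecified solution.

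Several ideas come from earlier work. Bach [1] applies Richardson extrapolation to iteration counters and regularization parameters. Extrapolation of a path in fractional powers is the basis of the endgame of Morgan, Sommese and Wampler [19]. Solving a fixed point equation over a real closed field of series goes back to Bewley and Kohlberg [4]. We also use Neishtadt's iteration on shrinking complex domains [21], Lepskii's selection rule [16], and a finite-dimensional reduction as in Simon [24].

Computing $m$ points of a regularization path separately, each to $m$ digits by a contraction, would cost order $m^2$ steps. We avoid this by extrapolating the trajectory itself. The main new step is to prove that the trajectory is exponentially close to an analytic curve through $p$, even when the operators are nonsmooth.

## 2. Preliminaries

The operator $A+B$ is maximal monotone. Hence $\Omega$ is closed and convex, and the graph of $A+B$ is sequentially weak-strong closed [3]. The metric projection onto a closed convex set $C$ is denoted by $P_C$.

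**Lemma 2.1.** [27, 23] *Let $A$ be $\nu$-Lipschitz, let $\lambda\nu<1$, and let $w$ be as in (1.2). Then, for all $z\in\Omega$,*

$$\frac{x-T_\lambda x}{\lambda}\in(A+B)w,\qquad(1-\lambda\nu)\|x-w\|\le\|x-T_\lambda x\|,\qquad\|T_\lambda x-z\|\le\|x-z\|.$$

For positive integers $k,m$ we define nodes and weights

$$t_i=\Big(2+\frac im\Big)^{-1/k^2},\qquad c_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i},\qquad 0\le i\le m.\tag{2.1}$$

Holomorphic mappings below take values in the complexification of $H$.

**Lemma 2.2.** *We have $\sum_i|c_i|\le(7k)^{2m}$. If $y$ is holomorphic near the disc $|s|\le3$ and $\|y(s)-y(0)\|\le1$ on this disc, then*

$$\Big\|\sum_ic_iy(t_i)-y(0)\Big\|\le2^{-m-1}.$$

*Proof.* The mean value theorem gives $|t_i-t_j|\ge|i-j|/(9k^2m)$. Hence

$$\sum_i|c_i|\le\sum_i\frac{(9k^2m)^m}{i!\,(m-i)!}=\frac{(18k^2m)^m}{m!}\le(7k)^{2m}.$$

The $c_i$ are Lagrange weights, so $\sum_ic_i=1$. By the residue theorem,

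$$y(0)-\sum_ic_iy(t_i)=\frac1{2\pi\mathrm i}\oint_{|s|=3}\frac{y(s)-y(0)}{s}\prod_{j=0}^m\frac{t_j}{t_j-s}\,ds.$$

Each factor of the product has modulus at most $1/2$. $\square$

A subset of $\mathbb R^d$ is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping, possibly set-valued, is semialgebraic if its graph is. We use the following known facts.

**Lemma 2.3.**

(i) [5, Chapter 5] *A set defined by a first-order formula in polynomial inequalities is semialgebraic. A first-order statement with real parameters that holds in $\mathbb R$ holds in every real closed extension of $\mathbb R$.*

(ii) [5, Theorem 2.7.2] *A closed semialgebraic set is a finite union of sets $\{P_1\ge0,\dots,P_r\ge0\}$, where the $P_l$ are polynomials.*

(iii) (Jacobian criterion; see [10, Section 16.6].) *Let $\mathbb F$ be a field of characteristic zero and let $\hat z$ be a point with coordinates in an extension field. Let $\mathfrak p\subset\mathbb F[z]$ be the ideal of polynomials vanishing at $\hat z$. Then there are $g_1,\dots,g_\ell\in\mathfrak p$ and $h\notin\mathfrak p$ such that $h\mathfrak p\subset(g_1,\dots,g_\ell)$ and the Jacobian matrix $g'(\hat z)$ has rank $\ell$.*

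(iv) (Curve selection [17].) *Every point in the closure of a semianalytic set is the initial point of an analytic curve that lies in the set for small positive parameter values.*

(v) [13, Section XI.8] *If a holomorphic family of Fredholm operators on a disc is invertible at some point, then its inverse is meromorphic.*

We also need a field of functions of three small positive variables $a,\tau,\eta$. For a positive integer $L$, the *coordinates of level $L$* are the variables $u=(u_1,u_2,u_3)$ defined by

$$a=u_1^L,\qquad\tau=(au_2)^L,\qquad\eta=(\tau u_3)^L.\tag{2.2}$$

A *box* is a set $\{0<u_1,u_2,u_3<\rho\}$ of any level. Call a monomial $a^i\tau^j\eta^l$ with rational exponents *small* if the last nonzero entry of $(i,j,l)$ is positive. Since

$$a^i\tau^j\eta^l=u_1^{L(i+Lj+L^2l)}\,u_2^{L(j+Ll)}\,u_3^{Ll},$$

a small monomial is a nonconstant ordinary monomial in $u$ at every sufficiently divisible level. This applies in particular to the coordinates of any other level. Thus any two boxes contain a common box.

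A *germ* is a real function defined on a box, two functions being identified if they agree on some box. Let $\mathcal O_L$ be the ring of germs given by convergent real power series in the coordinates of level $L$. The series of such a germ is unique, since boxes are open. The union $\mathcal O=\bigcup_L\mathcal O_L$ is directed, and it is a local domain. Its maximal ideal $\mathfrak m$ consists of the series without constant term. Let $\mathbb K$ be its field of fractions.

Finally, put

$$\sigma(a,\tau,\eta)=\Big(a,\ \tau(1+\eta)^{-a},\ \frac{\eta}{1+\eta}\Big),\qquad\Delta g=g\circ\sigma-g.$$

In coordinates of level $L$,

$$\sigma(u)=\big(u_1,\ u_2(1+\eta)^{-a/L},\ u_3(1+\eta)^{a-1/L}\big).\tag{2.3}$$

Each coordinate is multiplied by a factor of the form $1+\eta\cdot(\text{analytic})$. Hence, for scalar or $H$-valued $\phi$ analytic near $u=0$ and every $j\ge0$,

$$u_3^j\text{ divides }\phi\quad\Longrightarrow\quad\eta u_3^j\text{ divides }\Delta\phi.\tag{2.4}$$

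**Lemma 2.4.** *Every nonzero $g\in\mathbb K$ is uniquely a monomial $a^i\tau^j\eta^l$ times a unit of $\mathcal O$. Put $v(g)=l$ and $v(0)=\infty$. Then:*

(i) *$\mathbb K$ is a real closed field, ordered by the sign on a small box, and $\mathcal O$ is its subring of bounded germs.*

(ii) *$v$ is a valuation. If $|g|\le|h|$, then $v(g)\ge v(h)$. If $v(g)>0$, then $g\in\mathfrak m$.*

(iii) *A series $g\in\mathcal O_L$ is divisible by $u_3^j$ if and only if $Lv(g)\ge j$.*

(iv) *$v(\Delta g)\ge v(g)+1$.*

*Proof.* Let $0\ne g\in\mathcal O_L$. Extract the largest power of $u_3$ from $g$. Then extract the largest power of $u_2$ from the restriction of the quotient to $u_3=0$, and continue in the same way with $u_1$. This gives

$$g=u_1^iu_2^ju_3^l\Big(g_0(u_1)+\frac{u_2}{u_1^i}\,g_1+\frac{u_3}{u_1^iu_2^j}\,g_2\Big),$$

with $g_0,g_1,g_2\in\mathcal O_L$ and $g_0(0)\ne0$. Both fractions are small monomials, so the bracket is a unit of $\mathcal O$. For every monomial other than $1$, either it or its inverse lies in $\mathfrak m$. The factorization, its uniqueness, (ii) and (iii) follow.

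It also follows that every element has constant sign on some box, and that $\mathcal O$ is the valuation ring of bounded germs. Its residue field is $\mathbb R$ and its value group is $\mathbb Q^3$. It is Henselian by the analytic implicit function theorem. A Henselian valued field with real closed residue field and divisible value group is real closed [11, Section 4.3]. This proves (i).

Finally, $(g\circ\sigma)/g\in1+\eta\mathcal O$ holds for monomials by the definition of $\sigma$, and for units by (2.4). It therefore holds for every $g\ne0$, which gives (iv). $\square$

For a vector, $v$ denotes the least valuation of its entries.

## 3. Main results

Fix $\beta\in[0,1)$ and an initial point $x_0\in H$. For $\tau>0$ put

$$G_\tau(x)=\tau^3f(x)+\beta x+(1-\beta-\tau^3)\,T_{\tau^2}x.\tag{3.1}$$

This is the update (1.3) with $\mu_n=0$, $\alpha_n=\tau^3$ and the prescribed step size $\lambda_n=\tau^2$. One application of $G_\tau$ is called a *step*. It uses two values of $A$, one resolvent of $B$ and one value of $f$.

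**Algorithm 3.1.** *Given positive integers $k,m$, let $N=4^{k^2}m$ and compute*

$$x_{n+1}=G_{\tau_n}(x_n),\qquad\tau_n=4^{-k}\Big(1+\frac nN\Big)^{-1/k},\qquad0\le n<2N.$$

*With the weights (2.1), return*

$$\bar x(k,m)=\sum_{i=0}^mc_ix_{n_i},\qquad n_i=4^{k^2}(m+i).$$

Besides $\Omega\neq\emptyset$, the standing assumptions are:

- **(A1)** $A$ is monotone and $\nu$-Lipschitz.
- **(A2)** $B$ is maximal monotone.
- **(A3)** $f:H\to H$ is $\kappa$-Lipschitz with $\kappa<1$.

As before, $p=P_\Omega f(p)$. For the linear rate we need one of the following two conditions.

- **(S)** $H=\mathbb R^d$, and $A$, $B$, $f$ are semialgebraic.
- **(F)** Near $p$, the operator $B$ is single-valued and $A$, $B$, $f$ are real analytic. Moreover, $(A+B)'(p)$ is Fredholm.

**Lemma 3.1.** *Assume (A1)–(A3). There is $\tau_0\in(0,1)$ such that $G_\tau$ is $(1-\tau^4)$-Lipschitz for $0<\tau\le\tau_0$. Its fixed point $p_\tau$ converges strongly to $p$ as $\tau\to0$.*

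*Proof.* Let $\theta=\lambda\nu\le1/2$. Take two arguments in (1.2), and let $\mathsf x,\mathsf w,\mathsf y$ be the differences of the corresponding values of $x,w,T_\lambda x$. Lemma 2.1 and monotonicity give $\langle\mathsf x-\mathsf y,\mathsf w\rangle\ge0$. Also $\|\mathsf y-\mathsf w\|\le\theta(2\|\mathsf x\|+\|\mathsf x-\mathsf w\|)$. Therefore

$$\|\mathsf y\|^2=\|\mathsf x\|^2-2\langle\mathsf x-\mathsf y,\mathsf w\rangle+\|\mathsf y-\mathsf w\|^2-\|\mathsf x-\mathsf w\|^2\le(1+8\theta^2)\|\mathsf x\|^2.$$

For small $\tau$, the number $\delta=1-\beta-\tau^3$ is positive, and the Lipschitz constant of $G_\tau$ is at most

$$1-(1-\kappa)\tau^3+4\nu^2\tau^4\le1-\tau^4.$$

The rest is the usual viscosity argument. The point $x=p_\tau$ satisfies $\tau^3(f(x)-x)=\delta(x-T_{\tau^2}x)$. Lemma 2.1 gives $\langle x-T_{\tau^2}x,x-p\rangle\ge0$. Hence

$$(1-\kappa)\|p_\tau-p\|^2\le\langle f(p)-p,p_\tau-p\rangle.\tag{3.2}$$

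Thus $p_\tau$ is bounded, and $\tau^{-2}(p_\tau-T_{\tau^2}p_\tau)\to0$. By Lemma 2.1 and the closedness of the graph of $A+B$, every weak cluster point of $p_\tau$ lies in $\Omega$. Since $p=P_\Omega f(p)$, the upper limit of the right side of (3.2) is nonpositive. $\square$

Define

$$\Gamma=\{(\tau,x,e)\in(0,\tau_0]\times H\times H:\ G_\tau(x)-x=\tau^5e\}.$$

By Lemma 3.1, each pair $(\tau,e)$ determines exactly one $x$, and

$$(\tau,x,e),\ (\tau,x',e')\in\Gamma\quad\Longrightarrow\quad\|x-x'\|\le\tau\|e-e'\|.\tag{3.3}$$

In Algorithm 3.1, the triple $(1/k,\tau_n,1/(N+n))$ advances by $\sigma$. We therefore look for analytic approximate solutions of $Y\circ\sigma=G_\tau(Y)$. They will be constructed on an analytic piece of $\Gamma$.

**Definition 3.1.** An *analytic model* consists of the following data:

- a level $L\ge5$ and a number $K>0$ such that $KL$ is an integer;
- a closed subspace $V\subset H$, with orthogonal projection $\pi$;
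- $H$-valued mappings $X(u),E(u),b(u),\Phi(u,\xi),\Psi(u,\xi)$ that are real analytic near the origin of $\mathbb R^3\times V$, with $b,\Phi,\Psi$ vanishing at the origin.

These data must satisfy three conditions.

**(M1)** $X(u_1,0,0)=p$ and $\tau^{-5}\Delta X-E=\eta^Kb$.

**(M2)** $\big(\tau,\ X+\eta^K\Phi(u,\xi),\ E+\eta^K\Psi(u,\xi)\big)\in\Gamma$ for all $(u,\xi)$ near the origin with $u_1,u_2,u_3>0$.

**(M3)** Starting from $\xi_0=0$, define

$$\phi_i(u)=\Phi(u,\xi_i(u)),\qquad r_i=b+\frac{(1+\eta)^{-K}\phi_i\circ\sigma-\phi_i}{\tau^5},\qquad\xi_{i+1}=\pi r_i.\tag{3.4}$$

Then $D_i(u)=r_i(u)-\Psi(u,\xi_i(u))$ is divisible by $u_3^{Li}$ for every $i\ge0$.

By (2.4), the numerator in (3.4) is divisible by $\eta=\tau^Lu_3^L$. Hence each $r_i$ is analytic near the origin and vanishes there, so the recursion is well defined.

Put $Y_i=X+\eta^K\phi_i$. Then (M1) gives $\Delta Y_i=\tau^5(E+\eta^Kr_i)$. Wherever (M2) applies to $(u,\xi_i(u))$, it follows that

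$$Y_i\circ\sigma-G_\tau(Y_i)=\tau^5\eta^KD_i.\tag{3.5}$$

**Lemma 3.2.** *Under (A1)–(A3) and (S), an analytic model exists, and $\|p_\tau-p\|=O(\tau^{1/L})$.*

*Proof.* The set $\Gamma$ is semialgebraic. It is closed in $\{\tau>0\}$, because $G_\tau(x)$ is jointly continuous. A tuple of germs satisfies the conditions defining $\Gamma$ exactly when its values lie in $\Gamma$ on some box.

**Step 1. A formal solution.** By Lemmas 2.3(i) and 2.4(i), we can define $Z_j=(X_j,E_j)\in\mathbb K^{2d}$ by

$$E_0=0,\qquad(\tau,X_j,E_j)\in\Gamma,\qquad E_{j+1}=\tau^{-5}\Delta X_j.$$

Here $X_0$ is the germ of $p_\tau$, so $X_0\in\mathcal O^d$. Since $v(\tau)=0$, (3.3) and Lemma 2.4(iv) give, by induction,

$$v(X_{j+1}-X_j)\ge v(E_{j+1}-E_j)\ge j+1.$$

Thus $Z_j\in\mathcal O^{2d}$, and $Z_j$ converges to a point $\hat Z=(\hat X,\hat E)$ over the completion of the valued field $(\mathbb K,v)$. Moreover $v(\hat Z-Z_j)\ge j+1$. The additive map $\Delta$ extends to the completion by continuity and still satisfies Lemma 2.4(iv). In the limit,

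$$\hat E=\tau^{-5}\Delta\hat X.\tag{3.6}$$

**Step 2. An analytic piece of $\Gamma$ at $\hat Z$.** By Lemma 2.3(ii), the closure of $\Gamma$ contains a set $\Sigma=\{P_1\ge0,\dots,P_r\ge0\}$ such that $(\tau,Z_j)\in\Sigma$ for infinitely many $j$. Apply Lemma 2.3(iii) to $\hat Z$ and $\mathbb F=\mathbb R(\tau)$. This gives $\mathfrak p$, $g=(g_1,\dots,g_\ell)$ and $h$. Let $\mathcal P$ consist of $h$ and those $P_l$ that are not in $\mathfrak p$.

Choose an integer $K\ge1$ such that all $P(\hat Z)$ with $P\in\mathcal P$, and some $\ell\times\ell$ minor of $g'(\hat Z)$, have valuation at most $K-1$. Then fix $j\ge2K$ with $(\tau,Z_j)\in\Sigma$.

Nonzero elements of $\mathbb F$ have valuation zero. Hence $v(P(Z_j)-P(\hat Z))\ge2K+1$ for every $P\in\mathbb F[z]$. The bounds by $K-1$ therefore also hold at $Z_j$, and $v(g(Z_j))\ge2K+1$.

Let $Q$ be an $\ell\times\ell$ submatrix of $g'(Z_j)$ whose determinant has the largest absolute value. The entries of $Q^{-1}$ have valuation at least $1-K$. By Cramer's rule, the entries of $Q^{-1}g'(Z_j)$ are bounded by $1$, so they lie in $\mathcal O$.

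For a variable $\zeta$ with $2d$ coordinates, let $\zeta''$ denote the coordinates belonging to the columns of $Q$, and let $\xi$ denote the others. Taylor expansion gives

$$\eta^{-K}Q^{-1}g(Z_j+\eta^K\zeta)=\zeta''+W\xi+R(\zeta),\tag{3.7}$$

$$P(Z_j+\eta^K\zeta)=P(Z_j)\big(1+R_P(\zeta)\big),\qquad P\in\mathcal P.\tag{3.8}$$

Here $W$ is a matrix over $\mathcal O$, and all coefficients of the polynomials $R$ and $R_P$ have valuation at least $1$.

Put $(X,E)=Z_j$ and $b=\eta^{-K}(E_{j+1}-E_j)$, so that $v(b)>0$. Choose a level $L\ge5$ at which $X_0,X,E,b,W$ and the coefficients of $R,R_P$ are power series. We also require that the finitely many identities and sign conditions between germs used in this step hold on a box of level $L$.

The coefficients of $R$ and $R_P$ vanish at $u=0$. By the implicit function theorem, the right side of (3.7) has an analytic zero $\zeta=(\Phi,\Psi)(u,\xi)$ that vanishes at the origin. Here $\Phi$ collects the $x$-coordinates and $\Psi$ the $e$-coordinates.

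Take small positive $u$ and small real $\xi$, and put $z=Z_j+\eta^K\zeta$. Then $g(z)=0$, and $h(z)\ne0$ by (3.8). Since $h\mathfrak p\subset(g_1,\dots,g_\ell)$, each $P_l\in\mathfrak p$ vanishes at $z$. The remaining $P_l$ are positive at $Z_j$, and hence at $z$ by (3.8). Thus $(\tau,z)\in\Sigma$, and so $(\tau,z)\in\Gamma$.

All the free coordinates $\xi$ are $e$-coordinates. Indeed, suppose that one of them were an $x$-coordinate. Changing it by a fixed small $\epsilon>0$ would give two points of $\Gamma$ with $\|x-x'\|\ge\epsilon\eta^K$ and $\|e-e'\|=O(\eta^K)$. This contradicts (3.3) as $u\to0$.

We may therefore regard $\xi$ as an element of a coordinate subspace $V\subset\mathbb R^d$, with $\pi\Psi(u,\xi)=\xi$. This proves (M2).

Since $p_\tau\to p$, we have $X_0=p$ on $\{u_2=0\}$. Fixing small positive $u_1,u_3$ then gives $\|p_\tau-p\|=O(\tau^{1/L})$. Also $X=X_0$ on $\{u_3=0\}$, because $v(X-X_0)\ge1$. Together with the definition of $b$, this proves (M1).

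**Step 3. Verification of (M3).** Put

$$\hat\zeta=(\hat\phi,\hat\psi)=\eta^{-K}(\hat Z-Z_j),\qquad\hat\xi=\pi\hat\psi,\qquad\zeta_i=\big(\phi_i,\Psi(\cdot,\xi_i)\big).$$

Both $\hat\zeta$ and $\zeta_i$ have nonnegative valuation, and both are zeros of (3.7). Subtract the two equations and use $v(R(\zeta_i)-R(\hat\zeta))\ge1+v(\zeta_i-\hat\zeta)$. We obtain

$$v(\zeta_i-\hat\zeta)=v(\xi_i-\hat\xi).\tag{3.9}$$

Equations (3.4) and (3.6) can be written as

$$r_i=b+\tau^{-5}\eta^{-K}\Delta(\eta^K\phi_i),\qquad\hat\psi=b+\tau^{-5}\eta^{-K}\Delta(\eta^K\hat\phi).$$

By Lemma 2.4(iv),

$$v(\xi_{i+1}-\hat\xi)\ge v(r_i-\hat\psi)\ge1+v(\zeta_i-\hat\zeta).$$

With (3.9), induction gives $v(\zeta_i-\hat\zeta)\ge i$ and $v(r_i-\hat\psi)\ge i+1$. Hence $v(D_i)\ge i$, which is (M3) by Lemma 2.4(iii). $\square$

**Lemma 3.3.** *Under (A1)–(A3) and (F), an analytic model exists, and $\|p_\tau-p\|=O(\tau^{1/L})$.*

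*Proof.* The equation $w+\tau^2Bw=x-\tau^2Ax$ defines an analytic mapping $w(\tau,x)$ near $(0,p)$, with $w(0,x)=x$. Thus $G_\tau(x)-x=\tau^2F(\tau,x)$, where

$$F(\tau,x)=\tau(f(x)-x)-(1-\beta-\tau^3)(A+B)w(\tau,x).$$

The derivative $\partial_xF(0,p)=-(1-\beta)(A+B)'(p)$ is Fredholm. Let $\Pi$ be the projection onto its range. Near $(0,p)$, the set $\{\Pi F=0\}$ is a finite-dimensional analytic manifold. Its subset $\{F=0,\ \tau>0\}$ is semianalytic, and by Lemma 3.1 it accumulates at $(0,p)$.

Lemma 2.3(iv), followed by a change of parameter, gives an analytic curve $(t^q,x(t))$ that starts at $(0,p)$ and lies in this subset for small $t>0$. By uniqueness of the fixed point, $x(t)=p_{t^q}$.

Write $\tau=t^q$ and $Q(t)=\tau^2\partial_xF(\tau,x(t))$. Lemma 3.1 gives $\|Q(t)^{-1}\|\le\tau^{-4}$ for small $t>0$. By Lemma 2.3(v), $Q^{-1}$ is meromorphic near $t=0$. Hence $\tau^4Q^{-1}$ is analytic there.

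Take

$$L=10q,\qquad K=\tfrac12,\qquad V=H,\qquad X=x(t),\qquad E=0,\qquad\Psi(u,\xi)=\xi.$$

Then $t=(au_2)^{10}$ and $\eta^K=(\tau u_3)^{5q}$. By (2.4), $b=\eta^{-K}\tau^{-5}\Delta X$ is analytic and vanishes at the origin. This gives (M1), and the bound on $p_\tau-p$ is clear.

Write $G_\tau(X+y)-(X+y)=Qy+R(u,y)$, where $R$ is analytic and of order at least two in $y$. Condition (M2) becomes

$$\Phi+\eta^KQ^{-1}\big[\eta^{-2K}R(u,\eta^K\Phi)\big]=\tau^5Q^{-1}\xi.$$

The bracket is analytic in $(u,\Phi)$. The operators $\eta^KQ^{-1}$ and $\tau^5Q^{-1}$ are analytic and vanish at $u=0$. The implicit function theorem therefore provides $\Phi$.

Finally, $D_i=\xi_{i+1}-\xi_i$ in this model. If $u_3^{Li}$ divides $D_i$, it also divides $\phi_{i+1}-\phi_i$. By (2.4), $u_3^{L(i+1)}$ then divides $D_{i+1}=r_{i+1}-r_i$. This proves (M3). $\square$

The next lemma turns the formal condition (M3) into an estimate whose constants do not depend on the order $m$.

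**Lemma 3.4.** *Given an analytic model, there are $\rho>0$ and $C\ge1$ with the following property. For every $m\ge1$, the mapping $Y_m$ extends holomorphically to*

$$U=\{u\in\mathbb C^3:\ |u_1|<\rho,\ |u_2|<\rho,\ Cm|u_3|^L<1\}.$$

*On $U$ we have $\|Y_m-p\|\le1$ and $Y_m(u_1,0,0)=p$. If $u,\sigma(u)\in U$ and $u$ has positive coordinates, then*

$$\|Y_m(\sigma(u))-G_\tau(Y_m(u))\|\le(Cm\,u_3^L)^m.\tag{3.10}$$

*Proof.* Choose $\epsilon\in(0,1/2)$ and then $\rho\in(0,1/4)$ so that the following holds on the complex domain $\{\max_l|u_l|<2\rho,\ \|\xi\|<2\epsilon\}$. The mappings of the model are holomorphic, (M2) holds at the real points with positive $u$, and

$$\|X-p\|,\ \|\Phi\|,\ \|\Psi\|\le\tfrac12,\qquad\|b\|\le\tfrac\epsilon2.$$

Let $C\ge\rho^{-L}$ be a constant to be chosen below. Put $\rho_1=\rho_2=\rho$ and $\rho_3=(Cm)^{-1/L}$, and define

$$U_i=\Big\{u:\ |u_l|<\Big(2-\frac i{m+1}\Big)\rho_l,\ \ l=1,2,3\Big\},\qquad0\le i\le m+1.$$

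Then $U_{m+1}=U$. On $U_0$ we have $|a|,|\tau|,|\eta|\le1/2$ and

$$|\eta|\le|\tau|^5\,\frac{2^L}{Cm}.\tag{3.11}$$

We prove by induction that $\xi_i$ is holomorphic on $U_i$ with $\|\xi_i\|\le\epsilon$. This is clear for $i=0$. Suppose that it holds for some $i\le m$. Then $\phi_i$ is holomorphic on $U_i$, with $\|\phi_i\|\le1/2$.

Let $u\in U_{i+1}$. By (2.3), $|\sigma(u)_l-u_l|\le C_1|\eta|\rho_l$, where $C_1$ is an absolute constant. By (3.11), this is at most $\rho_l/(2m+2)$ once $C$ is large, independently of $m$. Cauchy's inequality then gives $\|\partial_l\phi_i\|\le(m+1)/\rho_l$ on the segment from $u$ to $\sigma(u)$. Therefore

$$\|(1+\eta)^{-K}\phi_i(\sigma(u))-\phi_i(u)\|\le C_2m|\eta|,$$

where $C_2$ depends only on $K$.

Take also $C\ge2^{L+1}C_2/\epsilon$. By (3.4) and (3.11), $\|r_i\|\le\epsilon$ on $U_{i+1}\setminus\{\tau=0\}$. By Riemann's extension theorem, $r_i$ is holomorphic on $U_{i+1}$ with the same bound. The same is true of $\xi_{i+1}=\pi r_i$, and the induction is complete.

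It follows that $Y_m=X+\eta^K\phi_m$ is holomorphic on $U$, with $\|Y_m-p\|\le1$ and $Y_m(u_1,0,0)=p$. Moreover, $D_m$ is holomorphic on $U$ with $\|D_m\|\le1$. By (M3) and the Schwarz lemma in the variable $u_3$,

$$\|D_m(u)\|\le(|u_3|/\rho_3)^{Lm}=(Cm|u_3|^L)^m.$$

All these mappings have real Taylor coefficients, so (3.5) applies at the positive points of $U$. This gives (3.10). $\square$

**Theorem 3.1.** *Assume (A1)–(A3), and either (S) or (F). There is a positive integer $k_0$, depending on $A,B,f,\beta$ and $x_0$, such that*

$$\|\bar x(k,m)-p\|\le2^{-m}$$

*for every positive multiple $k$ of $k_0$ and every $m\ge1$. For each such fixed $k$, Algorithm 3.1 thus reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.*

*Proof.* Take the model of Lemma 3.2 or 3.3, and the constants of Lemma 3.4. Let $k>L$ be a multiple of $L$. Below, "for large $k$" always refers to a threshold independent of $m$.

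Put $\eta_n=1/(N+n)$ and $s_n=(1+n/N)^{-1/k^2}$ for $0\le n\le2N$. Then $\tau_n=(s_n/4)^k$, $\eta_n=s_n^{k^2}/N$, and

$$\sigma(1/k,\tau_n,\eta_n)=(1/k,\tau_{n+1},\eta_{n+1}).$$

By (2.2), the point $(1/k,\tau_n,\eta_n)$ has coordinates $u(s_n)$, where

$$u(s)=\Big(k^{-1/L},\ \ k\,(s/4)^{k/L},\ \ 4^kN^{-1/L}s^{k^2/L-k}\Big).$$

This is a polynomial curve with $u(0)=(k^{-1/L},0,0)$, and

$$Cm|u_3(s)|^L=C\,(|s|/4)^{k^2-kL}.\tag{3.12}$$

For large $k$, it maps the disc $|s|\le3$ into $U$. Thus $y(s)=Y_m(u(s))$ is holomorphic near this disc, with $y(0)=p$ and $\|y(s)-p\|\le1$. Since $s_{n_i}=t_i$, Lemma 2.2 gives

$$\Big\|\sum_ic_i\,y(s_{n_i})-p\Big\|\le2^{-m-1}.\tag{3.13}$$

Next we compare $x_n$ with $y(s_n)$. For large $k$ we have $\tau_n\le\tau_0$, and (3.12) is at most $3^{-k^2}$ when $0<s\le1$. Hence (3.10) gives

$$\|y(s_{n+1})-G_{\tau_n}(y(s_n))\|\le3^{-k^2m}.$$

Also $\tau_n^4\ge\gamma:=4^{-4k}/81$. By Lemma 3.1,

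$$\|x_{n+1}-y(s_{n+1})\|\le(1-\gamma)\|x_n-y(s_n)\|+3^{-k^2m}.\tag{3.14}$$

Note that $\gamma N=4^{k^2-4k}m/81$. For large $k$ and $N\le n\le2N$, we conclude that

$$\|x_n-y(s_n)\|\le e^{-\gamma N}\big(\|x_0-p\|+1\big)+\gamma^{-1}3^{-k^2m}\le2^{-k^2m}.$$

Combining this with (3.13) and Lemma 2.2, we obtain, for large $k$,

$$\|\bar x(k,m)-p\|\le2^{-m-1}+\big(49k^2\,2^{-k^2}\big)^m\le2^{-m}.$$

Any multiple $k_0$ of $L$ above these finitely many thresholds has the required property. $\square$

We now remove the need to know $k_0$. A safeguard ensures convergence when neither (S) nor (F) holds.

**Algorithm 3.2.** *Let an integer $n\ge2$ be given.*

1. *For each $j\ge2$ with $m_j:=\lfloor n\,2^{-j}4^{-(j!)^2}\rfloor\ge1$, compute $\bar x_j=\bar x(j!,m_j)$.*
2. *Among these indices, choose the least $j$ such that $\|\bar x_j-\bar x_i\|\le2^{1-m_i}$ for all computed $i>j$. Put $\bar x=\bar x_j$. If no index was computed, put $\bar x=x_0$.*
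3. *With $\tau=n^{-1/5}$, compute the $n$-th iterate $y_n=G_\tau^n(x_0)$. Return the projection $\tilde x_n$ of $\bar x$ onto the closed ball with centre $y_n$ and radius $1/\log n$.*

Algorithm 3.2 uses at most $n+\sum_{j\ge2}2^{1-j}n=2n$ steps. It requires no constant of the problem, not even $\nu$ or $\kappa$.

**Theorem 3.2.** *Assume (A1)–(A3).*

(i) *The sequence $\{\tilde x_n\}$ converges strongly to $p$.*

(ii) *If (S) or (F) also holds, then there are $M,c>0$, depending on $A,B,f,\beta$ and $x_0$, such that*

$$\|\tilde x_n-p\|\le Me^{-cn}\qquad\text{for all }n\ge2.$$

*Proof.* For large $n$ and $\tau=n^{-1/5}$, Lemma 3.1 gives

$$\|y_n-p\|\le\exp(-n^{1/5})\|x_0-p_\tau\|+\|p_\tau-p\|\to0.\tag{3.15}$$

Since $\|\tilde x_n-y_n\|\le1/\log n$, this proves (i).

For (ii), put $j_0=\max\{k_0,2\}$, and let $n$ be so large that $m_{j_0}\ge1$. By Theorem 3.1, $\|\bar x_i-p\|\le2^{-m_i}$ for every computed $i\ge j_0$. The numbers $m_i$ are nonincreasing, so $j_0$ passes the test of the algorithm. The chosen index is therefore at most $j_0$, and the test gives

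$$\|\bar x-p\|\le\|\bar x-\bar x_{j_0}\|+\|\bar x_{j_0}-p\|\le3\cdot2^{-m_{j_0}}.$$

By (3.15) and Lemma 3.2 or 3.3, $\|y_n-p\|=O(n^{-1/(5L)})$. The ball thus contains $p$ for large $n$, and then $\|\tilde x_n-p\|\le\|\bar x-p\|$. Since $m_{j_0}$ grows linearly in $n$, (ii) follows. $\square$

**Remark 3.1.** A nearly linear rate is possible with all coefficients fixed in advance. Let $\omega_n\to\infty$, as slowly as desired. Let $k$ be the largest factorial with $4^{k^2+1}\le\min\{\omega_n,n\}$, and let $m=\lfloor n/(2\cdot4^{k^2})\rfloor$. Algorithm 3.1 then uses at most $n$ steps. On each problem covered by Theorem 3.1, its error is at most $2^{-n/\omega_n}$ for all large $n$.

**Remark 3.2.** (a) The weights $c_i$ are exponentially large, but exact steps are not needed. An error of at most $3^{-k^2m}$ in each step only doubles the last term of (3.14), and Theorem 3.1 remains true. For fixed $k$, this means $O(m)$ correct digits per step.

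(b) Under (S), the proofs use only the conclusion of Lemma 3.1 and the fact that $G_\tau(x)$ is continuous and semialgebraic. They therefore also apply to $G_\tau=\tau^3f+(1-\tau^3)S$, where $S:\mathbb R^d\to\mathbb R^d$ is any semialgebraic nonexpansive mapping with a fixed point. In that case the convergence of $p_\tau$ is the classical viscosity theorem [20].

## 4. Applications

In this section $H$ is a Euclidean space and $f\equiv x_0$. Thus $p$ is the solution nearest to $x_0$. By Lemma 2.3(i), gradients, subdifferentials, normal cones and projections associated with semialgebraic data are semialgebraic. Each result below is Theorem 3.2(ii) for the indicated operators.

### 4.1. Variational inequality problem

Let $C$ be a nonempty closed convex set, and let $B=N_C$ be its normal cone operator. Then $J_\lambda^B=P_C$, and (1.1) asks for $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

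**Theorem 4.1.** *Let $C$ and $A$ be semialgebraic, with $A$ monotone and Lipschitz. If the variational inequality is solvable, Algorithm 3.2 converges R-linearly to the solution nearest to $x_0$.*

### 4.2. Convex minimization problem

Let $g$ be convex with Lipschitz gradient, and let $h$ be proper, closed and convex. Take $A=\nabla g$ and $B=\partial h$.

**Theorem 4.2.** *If $g$ and $h$ are semialgebraic and $g+h$ has a minimizer, Algorithm 3.2 converges R-linearly to the minimizer nearest to $x_0$.*

Next, let $\mathbb S_+$ be the cone of positive semidefinite matrices, and let $\Lambda$ be a linear map into $\mathbb R^r$. Consider the semidefinite program

$$\min\{\langle c,x\rangle:\ \Lambda x=b,\ x\in\mathbb S_+\}.\tag{4.1}$$

Its KKT points are the zeros of $A+B$, where

$$A(x,y)=(c-\Lambda^*y,\ \Lambda x-b),\qquad B=N_{\mathbb S_+\times\mathbb R^r}.$$

The operator $A$ is affine and monotone. Each step needs one projection onto $\mathbb S_+$ and a fixed number of applications of $\Lambda$ and $\Lambda^*$.

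**Theorem 4.3.** *If (4.1) has a KKT point, Algorithm 3.2 converges R-linearly to the KKT point nearest to the initial pair. Neither strict complementarity nor nondegeneracy is required.*

### 4.3. Split feasibility problem

Let $C$ and $Q$ be closed convex subsets of Euclidean spaces, and let $\Lambda$ be a linear map between these spaces. Take $A=\Lambda^*(I-P_Q)\Lambda$ and $B=N_C$. If $C\cap\Lambda^{-1}Q$ is nonempty, it equals $\Omega$.

**Theorem 4.4.** *If $C$ and $Q$ are semialgebraic and $C\cap\Lambda^{-1}Q\ne\emptyset$, Algorithm 3.2 converges R-linearly to $P_{C\cap\Lambda^{-1}Q}(x_0)$.*

For $\Lambda=I$, this is the best approximation problem for two sets. The sets are allowed to meet tangentially.

## 5. Examples

The following examples are theoretical, and no computer experiments are reported. The numerical example of [23] is piecewise affine and satisfies (S). Our first example shows that (S) does not give a fast rate for the unextrapolated iterates.

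**Example 5.1.** Let $H=\mathbb R$, $B=0$, $f\equiv1$ and $Ax=(P_{[0,1]}x)^{j+1}/(j+1)$, where $j\ge1$ is an integer. Then $\nu=1$ and $p=0$. Run (1.3) from $x_1=1$, with $\mu_n=0$, any step sizes $\lambda_n\le1$ and any convex weights.

For $x\in(0,1]$ we have $x-Ax\le T_{\lambda_n}x\le x$. Hence

$$1\ge x_{n+1}\ge x_n-\frac{x_n^{j+1}}{j+1}>0.$$

Bernoulli's inequality gives $x_{n+1}^{-j}\le x_n^{-j}+j$, so $|x_n-p|\ge(jn)^{-1/j}$. In contrast, Algorithm 3.2 converges linearly for every $j$.

**Example 5.2.** Let $H=H^1(0,1)$ and $B=0$, and let $f$ be constant. Define $A$ by

$$\langle Ax,y\rangle=\int_0^1\Big(x'y'+\frac{x^3}{1+x^2}\,y\Big)dt.$$

This operator is monotone and Lipschitz, and $\Omega=\{0\}$. It is analytic near $0$, since multiplication is continuous on $H$. Its derivative at $0$ is a compact perturbation of the identity, so (F) holds.

For constant functions, $\|Ax\|\le\|x\|^3$, so there is no Lipschitz error bound. Algorithm 3.2 nevertheless converges linearly on this infinite-dimensional problem.

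**Example 5.3.** No method with prescribed coefficients converges superlinearly on all problems satisfying (A1)–(A3) and (S). To see this, let $H=\mathbb R$, $B=0$, $f\equiv1$, $x_0=1$ and $Ax=\gamma x$, with $\gamma\in[0,1]$. Then $p=1$ for $\gamma=0$, and $p=0$ otherwise.

Consider a method that evaluates $A$ at most $n$ times and forms linear combinations with prescribed coefficients. Its output is a polynomial $P_n(\gamma)$ of degree at most $n$. Suppose that $|P_n(\gamma)|^{1/n}\to0$ for every $\gamma\in(0,1]$. By Egorov's theorem, this convergence is uniform on a set $\Theta$ of measure at least $1/2$. The Remez inequality [7, Section 5.1] gives

$$|P_n(0)|\le8^n\sup_\Theta|P_n|\to0.$$

The method then fails to converge to $p$ when $\gamma=0$.

## 6. Conclusions

For semialgebraic monotone inclusions in $\mathbb R^d$, and for analytic Fredholm inclusions in Hilbert spaces, a suitably slow viscosity Tseng iteration stays exponentially close to an analytic curve through the selected solution. Extrapolation along this curve gives linear convergence without an error bound. The parameter-free version also converges strongly under (A1)–(A3) alone.

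The result concerns the order of convergence on each fixed problem. We give no explicit bound for $k_0$, and the factor $4^{k^2}$ was chosen to keep the proof short. The algorithms are therefore not practical as stated. It remains open how far the constants can be reduced for structured classes, such as semidefinite programs of bounded singularity degree.
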